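# Multi-Robot Active Sensing of Piecewise Stationary Gaussian Phenomena on a Grid: The Price of an Unknown Correlation Structure

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robots mapping a non-stationary phenomenon seem to face a trade-off between learning its correlation structure and predicting it. We bound the cost of this trade-off over a whole mission. The phenomenon lives on an $N\times N$ grid whose hidden regions carry independent stationary Gaussian processes with bounded means and variances and noise variance at least $\sigma^2$. The benchmark is a clairvoyant team of $k$ robots that knows the regions, means and covariances, and plans optimally for $T$ steps.

Suppose that the covariances are squared exponential or Matérn, with arbitrary unknown axis-aligned length-scales. We show that $k$ robots that share random bits and broadcast their measurements, but never observe a region label, attain $1+\varepsilon$ times the clairvoyant mean squared error, plus $\delta$, in time
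$$\widetilde O\Big(T+N+\frac{L}{k\sqrt\delta}\Big).$$
Here $L$ is the size of a connected network containing the region boundaries, and $\widetilde O$ hides a fixed power of $\varepsilon^{-1}\log(N/\sigma\delta\varepsilon)$. The same algorithm handles arbitrary stationary covariances with a weaker time bound. We also prove that the boundary term is necessary, and that non-adaptive plans and maximum entropy plans can be polynomially slower.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes; I.2.9 [Robotics]: Autonomous vehicles

**General Terms:** Algorithms, Theory

**Keywords:** Mixtures of Gaussian processes; informative path planning; adaptive sampling; competitive analysis

## 1. INTRODUCTION

An environmental phenomenon may be smooth in one area and rough in the next, and the robots sent to map it rarely know which area is which. Ouyang, Low, Chen and Jaillet [19] modeled this situation by a Dirichlet process mixture of Gaussian processes (DPM-GPs). They asked how a *multi-robot active sensing* (MAS) algorithm should divide its observations between estimating the correlation structure and predicting the phenomenon. Their theorem compares one decentralized planning step with one centralized step, under an estimated model and an entropy criterion. It does not bound the prediction error of a mission.

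Other guarantees leave this question open. The path planners of [9, 14, 22, 24] take the Gaussian process (GP) model as given. The analysis in [16] treats unknown hyperparameters of a stationary GP without travel costs. The methods of [7, 20] learn non-stationary models online, but do not bound their error against an optimal plan. Adaptive refinement near unknown boundaries is analyzed in [5] and, for mobile sensors, in [23]. These analyses give worst-case rates over a function class rather than a comparison with the best plan for the phenomenon at hand. Mobile sampling theory [13, 21, 25] assumes a known frequency band. The kernel-independent designs of [2, 18] concern stationary models on an interval and count samples rather than travel.

This paper presents an *audit-and-fit* algorithm (AF-MAS) that competes with a team knowing the entire correlation structure (Section 4). For the squared exponential components used in [19], on a grid, it nearly matches that team's error. It pays a polylogarithmic factor in mission time and an additive cost for crossing the domain and finding the boundaries. It estimates neither labels nor hyperparameters. Instead, it measures its own prediction error and spends travel in proportion to that error at every scale. Section 5 shows that the boundary cost and the adaptivity are both needed. To our knowledge, this is the first guarantee against the optimal multi-robot plan when the partition and the covariances are both unknown.

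Several ingredients are borrowed. The fitting routine combines Fourier hashing by lines [12], median estimates [6], model-based thresholding [3], and the averaging over directions in Kaufman's projection argument [15]. Sparse recovery from lines is also studied in [4]. Our bound on what a walk can learn is a dimension count in the tradition of Landau [17]. Sampling in proportion to residual error comes from [8], and randomly shifted quadtrees from [1]. The main new steps are a local bound on what *any* plan can learn about each frequency band (Lemma 3), and an allocation rule that meets these bounds throughout a hidden partition (Lemma 4).

## 2. MODELING A PHENOMENON

### 2.1 Stationary Gaussian Processes

A *component* is a stationary GP on $\mathbb Z^2$ with mean $\mu$ and covariance function $c$. We normalize so that $|\mu|\le1$ and $c(0)\le1$. We assume that it contains white noise of variance at least $\sigma^2>0$, meaning that $c-\sigma^2\mathbf 1_{\{0\}}$ is positive semidefinite. Throughout, $|x|$ is the maximum norm.

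A covariance has *width* $b\ge1$ if
$$c(x)=c^0(x)+\int_{[0,\infty)}e^{-t(h_1x_1^2+h_2x_2^2)}\,d\nu(t),\tag{1}$$
where $c^0$ is any covariance function vanishing for $|x|\ge b$, $\nu$ is a finite nonnegative measure, and $h_1,h_2\ge0$.

Squared exponential, Matérn and rational quadratic kernels are Gaussian scale mixtures. With added white noise they therefore have width $1$, whatever their axis-aligned length-scales and smoothness. Width does not limit the range of the second term in (1).

### 2.2 Mixtures with a Hidden Partition

Let $V=\{0,\dots,N-1\}^2$, where $N\ge2$ is a power of two. Let $A_1,\dots,A_K$ be any partition of $V$. The regions may be disconnected and of any shape. On $A_j$, the measurement $Y_x$ is the value of a component with mean $\mu_j$ and covariance $c_j$. The components are independent. This is a DPM-GPs conditioned on its labels and hyperparameters, so no prior on these is needed.

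A *boundary site* is a site of $V$ with a grid neighbor in another region or outside $V$. Let $L$ be the least size of a connected subset of $V$ containing all boundary sites. Note that $L\ge N$.

## 3. MULTI-ROBOT ACTIVE SENSING (MAS)

Each of $k$ robots observes $Y_x$ at its current site $x$. In one step, it stays or moves to one of the four neighboring sites. Robots may share a site, and they never observe region labels. At the end, the team outputs a predictor $h$, whose error is
$$\mathrm{MSE}=N^{-2}\,\mathbb E\sum_{x\in V}(Y_x-h(x))^2 .$$

A *clairvoyant* team knows all $A_j,\mu_j,c_j$. It chooses its starting sites, moves for $T$ steps under any centralized adaptive policy, and predicts optimally. Let $\mathrm{MSE}^*(k,T)$ be its least possible error.

For a known Gaussian law, the posterior covariance after an adaptive policy depends only on the set of sites visited. Hence some $k$ fixed walks are optimal. If $\Gamma$ is the set they visit, then
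$$\mathrm{MSE}^*(k,T)=N^{-2}\sum_{x\in V}v(x),\qquad v(x)\triangleq\operatorname{Var}(Y_x\mid Y_\Gamma).\tag{2}$$

Fix $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Define
$$D\triangleq\Big\lceil C_0\log_2\frac{N}{\sigma\delta\varepsilon}\Big\rceil,\qquad \beta\triangleq1+2\sqrt D,\qquad \gamma\triangleq\frac{\varepsilon}{D},\qquad \Delta\triangleq\Big\lceil\frac{4D}{\gamma}\Big\rceil .$$
The letter $C$ denotes absolute constants that may change between occurrences, and $\widetilde O$ hides a factor $(D/\varepsilon)^C$. We set $Y$ and all predictors to zero outside $V$. Sites there need no visit.

## 4. THE AUDIT-AND-FIT ALGORITHM (AF-MAS)

### 4.1 Fitting a Square

Identify a square of side $n$, a power of two, with $\mathbb Z_n^2$. For an array $g$ on it, let
$$\hat g(\omega)\triangleq n^{-1}\sum_xg(x)e^{-i\xi_\omega\cdot x},\qquad \xi_\omega\triangleq2\pi\omega/n .$$
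This transform is unitary. Distances between frequencies are taken on the torus.

For an integer $\Lambda\ge1$, call a set $\Omega$ of frequencies *$\Lambda$-thin* if $|\Omega\cap J|\le\Lambda r$ for every dyadic square $J$ of frequencies, where $r$ is the side of $J$. Define
$$\mathrm{tail}_\Lambda(g)\triangleq\min_{\Omega\ \Lambda\text{-thin}}\ \sum_{\omega\notin\Omega}|\hat g(\omega)|^2 .$$
Thin sets form a laminar matroid, so the greedy algorithm finds a thin set of maximum weight.

A *transect* is the set $a+S$ modulo $n$, where
$$S=\{(t,\lfloor\theta t+u\rfloor):t=0,\dots,n-1\}$$
and $\theta\in[-1,1]$, $u\in[0,1)$, $a\in\mathbb Z_n^2$ are independent and uniform. It wraps around at most twice, so it can be walked in $O(n)$ steps. It yields the estimates
$$\tau_\omega(g)\triangleq\sum_{x\in a+S}g(x)e^{-i\xi_\omega\cdot x}.$$

**Recover$(g,\Lambda)$.** Set $g_0=0$. For $i=0,\dots,D-1$:

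1. Draw $CD$ groups of $q=\lceil C\Lambda D/\varepsilon^2\rceil$ fresh transects.
2. For each $\omega$, average $\tau_\omega(g-g_i)$ within each group. Take the median over groups, separately for real and imaginary parts. Add $\hat g_i(\omega)$ and call the result $y(\omega)$.
3. Find a $\Lambda$-thin set $\Omega'$ maximizing $\sum_{\omega\in\Omega'}|y(\omega)|^2$, and set $\hat g_{i+1}=y\mathbf 1_{\Omega'}$.

Return $g_D$. All the transects can be drawn before any measurement is taken.

Now let $Q$ be a square whose side $w>\Delta$ is a power of two. Let $\widetilde Q$ be the concentric square of side $n=2w$, and put $l=\lfloor\gamma w/2D\rfloor$. Enlarge $Q$ by $Dl$ on every side, and convolve its indicator $D$ times with the uniform distribution on $\{-l,\dots,l\}^2$. The resulting *window* $\phi_Q$ takes values in $[0,1]$, equals $1$ on $Q$, and vanishes farther than $\gamma w$ from $Q$.

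**Fit$(Q,\Lambda)$.** If $w\le\Delta$ or $\Lambda\ge w$, observe all of $Q$. Otherwise, run Recover$(\phi_QY,\Lambda)$ on $\widetilde Q$ and take the real part on $Q\cap V$. Clip the result to $[-\beta,\beta]$. In both cases the travel is $\widetilde O(\Lambda w)$.

### 4.2 Auditing a Square

For a predictor $h$, write $E(Q,h)\triangleq\sum_{x\in Q}(Y_x-h(x))^2$.

**Audit$(Q,h)$.** Let $s=\lceil CD^2/\varepsilon\delta\rceil$. If $s\ge|Q|$, observe all of $Q$ and return $E(Q,h)$. Otherwise, observe $s$ independent uniform sites of $Q$. Let $\bar E$ be $|Q|$ times their mean squared error, and return
$$a=\max\Big\{0,\ \frac{\bar E-\delta|Q|/4}{1+\varepsilon/4}\Big\}.$$

Suppose that $|Y|,|h|\le\beta$. Bernstein's inequality gives $|\bar E-E|\le\varepsilon E/4+\delta|Q|/4$ with probability at least $1-2^{-D}$. In that case,
$$a\le E(Q,h)\le a^+\triangleq(1+\varepsilon)a+\delta|Q|.\tag{3}$$
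Visiting the sites strip by strip [10] takes $O(w\sqrt s)=\widetilde O(w/\sqrt\delta)$ steps, where $w$ is the side of $Q$.

### 4.3 Allocating Travel

The inputs of AF-MAS are $N,k,\sigma,\varepsilon,\delta$ and a budget $B\ge N/\sqrt\delta$. Draw $o$ uniformly from $V$. The square $Q_0=\{0,\dots,2N-1\}^2-o$ contains $V$ and is the root of a quadtree. Set $\Lambda_0=\lceil\delta^{-1/2}\rceil$ and $h=0$. Perform the following *pass* $D$ times, then output $h$.

1. Compute $a_0=\text{Audit}(Q_0,h)$, set $\lambda=a_0^+/B$, and activate $Q_0$.
2. For $w=2N,N,\dots,1$, process all active squares $Q$ of side $w$ in parallel:
   - Compute $a=\text{Audit}(Q,h)$ and $\Lambda=\lfloor a/(\lambda w)\rfloor$. If $\Lambda<\Lambda_0$, *drop* $Q$.
   - If $\sum\Lambda w$ over the remaining squares exceeds $B$, abort and output $h$.
   - For each remaining $Q$, compute $h'=\text{Fit}(Q,\Lambda)$ and $a'=\text{Audit}(Q,h')$. If $(a')^+\le a$, replace $h$ by $h'$ on $Q$. In either case, activate the children of $Q$, if any.

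**THEOREM 1 (PERFORMANCE GUARANTEE).** *There is an absolute constant $C$ such that the following holds for every phenomenon of Section 2, every $T\ge0$, and all initial robot positions. AF-MAS finishes in $\widetilde O(B/k+N)$ steps. Suppose that either*

*(a) every $c_j$ has width $b$, and*
$$B\ge(D/\varepsilon)^C\Big[k(T+N)+(b+\delta^{-1/2})L\Big],$$

*or (b) the $c_j$ are arbitrary stationary covariances as in Section 2.1, and*
$$B\ge(D/\varepsilon)^C\Big[(k+\delta^{-1/2})L+kT\,\frac{L^2}{\delta N^2}\Big].$$

*Then its error satisfies*
$$\mathrm{MSE}\le(1+C\varepsilon)\,\mathrm{MSE}^*(k,T)+C\delta .$$

The time bound is proved in Section 4.4 and the error bound in Appendix A. Rescaling $\varepsilon$ and $\delta$ removes the constants $C$ from the conclusion. Part (a) with $b=1$ is then the bound in the abstract. The theorem has three further consequences.

- If $k(T+1)\le N^2/2$, then $\mathrm{MSE}^*\ge\sigma^2/2$. Choosing $\delta$ of order $\varepsilon\sigma^2$ gives error at most $(1+\varepsilon)\mathrm{MSE}^*$ in time $\widetilde O(T+N+L/(k\sigma))$ for components of width $1$.
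- If $L=O(N)$ and $\delta$ is fixed, part (b) gives time $\widetilde O(T+N)$ with no restriction on the form of the covariances.
- The algorithm is not told $T$, $K$, $L$ or $b$. It competes with every $T$ that its budget permits.

### 4.4 Time and Communication Complexity

At each level of a pass, the abort rule ensures $\sum\Lambda w\le B$ over the fitted squares. The fits therefore take $\widetilde O(B)$ travel. The sides of the fitted squares sum to at most $B/\Lambda_0$, and those of their children to at most $2B/\Lambda_0$. So the audits also take $\widetilde O(B)$ travel. This includes the root, because $B\ge N/\sqrt\delta$.

Each level needs three rounds: audit, fit and audit. A depth-first traversal of the squares activated so far in the pass joins the tasks of a round into one walk of length $\widetilde O(B)$. Projecting this walk onto $V$ does not lengthen it. We cut it into $k$ equal parts, as in [11], and each robot reaches its part within $2N$ steps. There are $O(D^2)$ rounds, so the mission lasts $\widetilde O(B/k+N)$ steps.

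The robots share their random bits and broadcast their measurements after each round. Each can then compute its own route without negotiation. With fast Fourier transforms, a fit or an audit takes $\widetilde O(w^2)$ arithmetic operations. The total is $\widetilde O(N^2)$ per robot.

## 5. LOWER BOUNDS AND DISCUSSION

All components in the next theorem have width $1$. A plan is *non-adaptive* if its sites are chosen, possibly at random, before any data are seen.

**THEOREM 2 (LOWER BOUNDS).**

*(a) Let $m\ge1$ and $q\ge2$ be powers of two with $mq\le N$. Let $\delta=\sigma^2=1/(16q^2)$ and $k\le m^2q^2/64$. There is a family of phenomena with $L=O(mN)$ and $\mathrm{MSE}^*(k,0)\le\delta$ such that any $t$-step algorithm with $\mathrm{MSE}\le3\delta$ on all of them has*
$$kt\ge mNq/64=\Omega(L/\sqrt\delta).$$

*(b) Let $N$ be a power of $8$, $k=1$ and $\delta=\sigma^2=N^{-2/3}/8$. There is a family on which AF-MAS attains $\mathrm{MSE}\le3\delta$ in $\widetilde O(N^{4/3})$ steps. Any non-adaptive plan that does so on the whole family must be allowed more than $N^2/2$ sites.*

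*(c) Let $N\ge8$, $k=1$ and $\sigma^2=1/100$. There is a phenomenon on which AF-MAS attains $\mathrm{MSE}\le1/10$ in $\widetilde O(N)$ steps. For every $T<N^2/64$, any $T$-step plan that maximizes the joint entropy of its measurements under the true model, with free choice of start, has $\mathrm{MSE}>1/2$.*

The proof is in Appendix B. Part (a) shows that the term $L/\sqrt\delta$ in Theorem 1 is optimal up to the factors hidden in $\widetilde O$. Part (b) shows that the robots must react to their data. Part (c) shows that even exact maximization of entropy over the mission, with known labels, cannot give a guarantee like Theorem 1.

The result has limits. The hidden exponent is large and we have not optimized it, so the guarantee is asymptotic. We report no experiments. The domain is an obstacle-free grid, which excludes the road networks also considered in [19]. We do not know whether the term $bL$ in Theorem 1(a), or the factor $L^2/(\delta N^2)$ in Theorem 1(b), is necessary.

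## 6. CONCLUSION

For mixtures of the standard axis-aligned kernels on a grid, robots can approach the clairvoyant prediction error without estimating the correlation structure. Up to the factors hidden in $\widetilde O$, the additional cost is one crossing of the domain per robot and $L/\sqrt\delta$ total travel. The latter cost is unavoidable in the worst case. Smaller overheads and general road networks remain open.

## APPENDIX

## A. PROOF OF THEOREM 1

Call a quantity *negligible* if it is at most $C(N/\sigma\delta\varepsilon)^C2^{-D/C}$, with $C$ independent of $C_0$. Taking $C_0$ large makes each negligible quantity below smaller than $\delta$.

### A.1 What Transects Recover

**LEMMA 1.** *For every array $g$ and frequency $\omega$, we have $\mathbb E\,\tau_\omega(g)=\hat g(\omega)$ and*
$$\mathbb E|\tau_\omega(g)|^2\le C\sum_{\omega'}\frac{|\hat g(\omega')|^2}{1+|\omega-\omega'|}.$$

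*Proof.* Put $\Psi(\xi)=\sum_{x\in S}e^{i\xi\cdot x}$. Fourier inversion gives
$$\tau_\omega(g)=n^{-1}\sum_{\omega'}\hat g(\omega')\,e^{i(\xi_{\omega'}-\xi_\omega)\cdot a}\,\Psi(\xi_{\omega'}-\xi_\omega).$$
Averaging over $a$ proves the first claim and removes the cross terms from the second moment. It remains to show that
$$\mathbb E|\Psi(\xi)|^2\le\frac{Cn^2}{1+n|\xi|}\qquad\text{for }\xi\in[-\pi,\pi]^2 .$$
This is clear for $|\xi|\le1/n$, so assume $|\xi|>1/n$.

Given $\theta$, the difference $\lfloor\theta t+u\rfloor-\lfloor\theta t'+u\rfloor$ has the law of $\lfloor\theta(t-t')+u\rfloor$. As a function of real $z$, the mean $\mathbb E_u e^{i\xi_2\lfloor z+u\rfloor}$ is the linear interpolation of $e^{i\xi_2z}$ between integers. By Poisson summation, it equals $\sum_{m\in\mathbb Z}\alpha_me^{i\eta_mz}$, where
$$\eta_m=\xi_2+2\pi m,\qquad \alpha_m=\Big(\frac{\sin(\eta_m/2)}{\eta_m/2}\Big)^2,\qquad\sum_m\alpha_m=1 .$$
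Consequently,
$$\mathbb E|\Psi(\xi)|^2=\sum_m\alpha_m\,\mathbb E_\theta F(\xi_1+\theta\eta_m),\qquad F(z)\triangleq\Big|\sum_{t<n}e^{itz}\Big|^2 .$$

The integral of $F$ over a period is $2\pi n$, so $\mathbb E_\theta F(\xi_1+\theta\eta)\le n(1+\pi/|\eta|)$. This is at most $Cn/|\xi|$ whenever $|\eta|\ge|\xi|/2$.

The only remaining case is $m=0$ with $|\xi_2|<|\xi_1|/2$. There $\xi_1+\theta\xi_2$ is at distance at least $|\xi|/2$ from $2\pi\mathbb Z$. Hence $F\le4\pi^2/|\xi|^2\le Cn/|\xi|$. ∎

**LEMMA 2.** *Let $n\le4N$ and let $g$ be fixed. Except with negligible probability, Recover$(g,\Lambda)$ returns $g_D$ with*
$$\|g-g_D\|^2\le(1+\varepsilon)\,\mathrm{tail}_\Lambda(g)+2^{-D}\|g\|^2 .$$

*Proof.* Condition on the iterations before $i$. Put $f=g-g_i$ and $e=y-\hat g$. By Lemma 1, Chebyshev's inequality and the Chernoff bound for medians, except with negligible probability,
$$|e(\omega)|^2\le\frac Cq\sum_{\omega'}\frac{|\hat f(\omega')|^2}{1+|\omega-\omega'|}\qquad\text{for all }\omega .$$

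A ball of radius $2^j\le n$ is covered by nine dyadic squares of side $2^j$. So every $\Lambda$-thin $\Omega$ satisfies
$$\sum_{\omega\in\Omega}(1+|\omega-\omega'|)^{-1}\le C\Lambda D\qquad\text{for all }\omega' .$$
By the choice of $q$, the restriction of $e$ to any thin set therefore has norm at most $\eta\triangleq\varepsilon\|f\|/24$.

Let $\Omega$ attain $\mathrm{tail}_\Lambda(g)$, and write restrictions as subscripts. The choice of $\Omega'$ gives $\|y_{\Omega\setminus\Omega'}\|\le\|y_{\Omega'\setminus\Omega}\|$. Hence
$$\|\hat g_{\Omega\setminus\Omega'}\|\le\|\hat g_{\Omega'\setminus\Omega}\|+2\eta .$$
Adding the frequencies outside $\Omega\cup\Omega'$ in quadrature gives $\|\hat g_{(\Omega')^c}\|\le\|\hat g_{\Omega^c}\|+2\eta$. The error on $\Omega'$ is at most $\eta$, so
$$\|g-g_{i+1}\|\le\sqrt{\mathrm{tail}_\Lambda(g)}+\frac\varepsilon8\|g-g_i\|.$$
Iterating gives $\|g-g_D\|\le\sqrt{\mathrm{tail}_\Lambda(g)}/(1-\varepsilon/8)+16^{-D}\|g\|$. Square this and use $\mathrm{tail}_\Lambda(g)\le\|g\|^2$. ∎

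### A.2 What the Clairvoyant Team Can Learn

Fix a square $Q$ of side $w>\Delta$ with $\widetilde Q\subseteq A_j$. Write $n=2w$, $\phi=\phi_Q$ and $\Phi(\xi)=\sum_x\phi(x)e^{-i\xi\cdot x}$. We always have $|\Phi|\le n^2$.

Suppose that $\xi$ is at distance at least $2\pi\Delta/n$ from $2\pi\mathbb Z^2$. Each of the $D$ convolution factors in $\phi$ then has a transform of modulus at most $w/(\Delta(2l+1))\le1/2$. Thus
$$|\Phi(\xi)|\le n^22^{-D}\quad\text{if }\operatorname{dist}(\xi,2\pi\mathbb Z^2)\ge2\pi\Delta/n .\tag{4}$$

Cut the optimal walks in (2) into at most $k(1+T/n)$ *pieces*, each with at most $n$ consecutive sites. In case (a), assume $w>b$ and call a piece *relevant* if it comes within distance $nD$ of $\widetilde Q$. In case (b), call every piece relevant. Let $u_Q$ be the number of relevant pieces.

**LEMMA 3.** *There is an integer $\Lambda_Q\le CD^2\Delta^3(1+u_Q)$, not depending on the realization of $Y$, such that*
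$$\mathbb E\,\mathrm{tail}_{\Lambda_Q}(\phi Y)\le\sum_x\phi(x)^2v(x)+\text{negligible}.$$

*Proof.* We show that the fractions of variance that $Y_\Gamma$ explains at the various frequencies satisfy the thinness constraints.

*Step 1: explained fractions.* Let $G_\omega$ be the Fourier coefficients of $\phi\,(Y-\mu_j)$, and let $s_\omega^2=\mathbb E|G_\omega|^2$. The white noise gives $s_\omega^2\ge\sigma^2\|\phi\|^2/n^2\ge\sigma^2/4$. It also gives $\Sigma\succeq\sigma^2I$, where $\Sigma$ is the covariance matrix of $Y_\Gamma$.

Let $\varrho$ be the spectral measure of $c_j$, whose mass is at most $1$. By independence of the components,
$$\kappa_\omega(x)\triangleq\mathbb E\big[Y_x\overline{G_\omega}\big]=\frac{\mathbf 1_{A_j}(x)}n\int e^{i\xi\cdot x}\,\Phi(\xi-\xi_\omega)\,d\varrho(\xi).\tag{5}$$
Regard $\kappa_\omega$ as a vector indexed by $\Gamma$, and put $p_\omega=\kappa_\omega^*\Sigma^{-1}\kappa_\omega/s_\omega^2\in[0,1]$. The posterior variance of $G_\omega$ is $(1-p_\omega)s_\omega^2$. By Parseval's identity,
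$$\sum_\omega(1-p_\omega)s_\omega^2=\sum_x\phi(x)^2v(x).\tag{6}$$

*Step 2: distant frequencies are almost uncorrelated.* We have
$$\mathbb E\big[G_\omega\overline{G_{\omega'}}\big]=n^{-2}\int\overline{\Phi(\xi-\xi_\omega)}\,\Phi(\xi-\xi_{\omega'})\,d\varrho(\xi).$$
If $|\omega-\omega'|>2\Delta$, then (4) applies to one of the two factors at every $\xi$, so the modulus is at most $n^22^{-D}$. Bounding row sums, the correlation matrix $R$ of the $G_\omega$ satisfies
$$\|R\|\le(4\Delta+1)^2+1\le26\Delta^2 .\tag{7}$$

*Step 3: distant sites matter only near the frequency axes.* Let
$$X=\{\omega:|\omega_1|\le2\Delta\text{ or }|\omega_2|\le2\Delta\}.$$
In case (a), we claim that
$$|\kappa_\omega(x)|\le3n2^{-D}\qquad\text{if }\omega\notin X\text{ and }\operatorname{dist}(x,\widetilde Q)>nD.\tag{8}$$
By symmetry, assume $h_1\le h_2$ in (1). Split $c_j$ into two covariance functions.

The first consists of $c^0$ and the terms with $th_1\ge n^{-2}$. At distances above $nD$, it is at most $e^{-D^2}\le2^{-D}$. So it contributes at most $n2^{-D}$ to $|\kappa_\omega(x)|$.

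The second consists of the terms with $th_1<n^{-2}$. Its spectral measure is a mixture of Gaussians, reduced modulo $2\pi$, in which $\xi_1$ has variance at most $2/n^2$. This measure gives mass at most $2^{-D}$ to $\{|\xi_1|>2\pi\Delta/n\}$. On the complement, (4) applies because $|\omega_1|>2\Delta$. By (5), this part contributes at most $2n2^{-D}$. This proves (8).

*Step 4: each frequency band has low rank on $\Gamma$.* Let $J$ be a dyadic frequency square of side $r$ with corner $\omega_0$, and let $\omega\in J\setminus X$. Restrict the integral in (5) to $|\xi-\xi_\omega|\le2\pi\Delta/n$, choosing representatives modulo $2\pi$ accordingly. By (4), this changes it by at most $n2^{-D}$. The remaining $\xi$ satisfy
$$|\xi-\xi_{\omega_0}|\le\rho\triangleq2\pi(r+\Delta)/n .$$

Cut each relevant piece into at most $n\rho+1\le C(r+\Delta)$ parts of $\ell_1$-diameter at most $1/\rho$. Assign each site of these pieces to one part containing it. On a part containing $x_0$, replace $e^{i(\xi-\xi_{\omega_0})\cdot(x-x_0)}$ by its Taylor polynomial of degree less than $D$. The exponent has modulus at most $1$, so this changes (5) by at most $n/D!\le n2^{-D}$.

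On each part, the resulting approximation is $\mathbf 1_{A_j}(x)e^{i\xi_{\omega_0}\cdot x}$ times a polynomial in $x$ of degree less than $D$. On sites in no relevant piece, use the approximation $0$ and (8). Hence every $\kappa_\omega$ with $\omega\in J\setminus X$ lies within $3n2^{-D}$, entrywise, of a single linear space $\mathcal E$ with
$$\dim\mathcal E\le Cu_Q(r+\Delta)D^2 .$$

Let $M$ be the matrix with columns $\Sigma^{-1/2}\kappa_\omega/s_\omega$ for $\omega\in J\setminus X$. Then $M^*M$ is the covariance matrix of the conditional means of $G_\omega/s_\omega$ given $Y_\Gamma$. It is dominated by the corresponding submatrix of $R$, so $\|M\|^2\le26\Delta^2$ by (7).

Let $\Pi$ be the orthogonal projection onto $\Sigma^{-1/2}\mathcal E$. We have $\|(I-\Pi)M\|_F^2\le36N^2n^44^{-D}/\sigma^4\le1$. Therefore
$$\sum_{\omega\in J\setminus X}p_\omega=\|\Pi M\|_F^2+\|(I-\Pi)M\|_F^2\le26\Delta^2\dim\mathcal E+1 .\tag{9}$$

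*Step 5: rounding.* Set $p'_\omega=1$ on $X$ and $p'_\omega=p_\omega$ elsewhere. We have $|X\cap J|\le10\Delta r$. With (9), this gives $\sum_{\omega\in J}p'_\omega\le\Lambda_Qr$ for all $J$, for an integer $\Lambda_Q$ of the stated size.

These constraints are indexed by a laminar family, so their matrix is totally unimodular. Hence $p'$ is a convex combination of indicators of $\Lambda_Q$-thin sets. For every array $g$, it follows that
$$\mathrm{tail}_{\Lambda_Q}(g)\le\sum_\omega(1-p'_\omega)|\hat g(\omega)|^2 .$$
Take $g=\phi Y$. For $\omega\notin X$, (4) bounds the contribution of the mean and gives $\mathbb E|\hat g(\omega)|^2\le s_\omega^2+n^24^{-D}$. Now apply (6). ∎

### A.3 A Comparison Partition

This construction is used only in the analysis. Treat the complement of $V$ as one more region. Put
$$w_0=\max\{\Delta,b\}\ \text{ in case (a)},\qquad w_0=\max\Big\{\Delta,\frac{\delta N^2}{LD^2}\Big\}\ \text{ in case (b)}.$$
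Starting from $Q_0$, split a square $Q$ whenever its side $w_Q$ exceeds $w_0$ and $\widetilde Q$ meets two regions. Let $\mathcal T$ be the resulting tree and $\mathcal P$ its set of leaves.

If $Q$ is split, then $\widetilde Q$ contains a boundary site. All boundary sites lie on one walk of length at most $2L$, which meets $O(1+L/w)=O(L/w)$ of the doubled squares at level $w$. So $\mathcal T$ has $O(L/w)$ squares of side $w$, and
$$\sum_{Q\in\mathcal T}w_Q=O(LD).\tag{10}$$

Give each leaf a required effort $\Lambda_Q$ and a target error $e_Q$, as follows.

| Leaf | $\Lambda_Q$ | $e_Q$ |
|---|---|---|
| $w_Q>w_0$, $\widetilde Q$ inside some $A_j$ | from Lemma 3 | $\mathrm{tail}_{\Lambda_Q}(\phi_QY)$ |
| $w_Q>w_0$, $\widetilde Q$ outside $V$ | $1$ | $0$ |
| $w_Q\le w_0$, case (a) | $w_Q$ | $0$ |
| $w_Q\le\Delta$, case (b) | $1$ | $0$ |
| $\Delta<w_Q\le w_0$, case (b) | $1$ | $4\beta^2w_Q^2$ |

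Suppose that $|Y|\le\beta$ everywhere. Then for every leaf and every $\Lambda\ge\Lambda_Q$, except with negligible probability,
$$E(Q,\text{Fit}(Q,\Lambda))\le(1+\varepsilon)e_Q+\delta|Q|.\tag{11}$$
For the first row, this follows from Lemma 2: the window equals $1$ on $Q$, the tail decreases with $\Lambda$, and taking real parts and clipping cannot increase the error. In the other rows, the square lies outside $V$, is observed completely, or has error at most $4\beta^2|Q|$ by clipping.

*Total effort.* Define
$$W\triangleq\Lambda_0\sum_{Q\in\mathcal T}w_Q+\sum_{Q\in\mathcal P}\Lambda_Qw_Q .$$
In case (a), a piece at level $w$ is relevant to $O(D^2)$ squares of that level. Each level therefore contributes $O(D^2k(T+N))$ to $\sum w_Qu_Q$. With (10) and Lemma 3, this gives
$$W=\widetilde O\big(k(T+N)+(b+\delta^{-1/2})L\big).$$
In case (b), $w_Qu_Q\le kw_Q+kT$, and there are $O(L/w_0)=\widetilde O(L^2/(\delta N^2))$ leaves of side above $w_0$. Hence
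$$W=\widetilde O\big((k+\delta^{-1/2})L+kTL^2/(\delta N^2)\big).$$
In both cases, the hypothesis of Theorem 1 ensures $B\ge4W/\varepsilon$ for every shift $o$.

*Total target error.* Fix $x\in V$. At most one leaf contains $x$. At level $w$, at most three other windows are nonzero at $x$, and this requires $x$ to lie within $\gamma w$ of another square of that level. Leaves in the first row have $w\le N$, and for such $w$ the random shift makes this event have probability at most $4\gamma$. Summing over those leaves,
$$\mathbb E_o\sum_Q\phi_Q(x)^2\le1+12\gamma D=1+12\varepsilon .$$
By (10), the last row contributes at most $4\beta^2w_0\cdot O(LD)=O(\delta N^2)$ to $\sum e_Q$. Lemma 3 and (2) now give
$$\mathbb E\sum_{Q\in\mathcal P}e_Q\le(1+12\varepsilon)N^2\,\mathrm{MSE}^*(k,T)+C\delta N^2 .\tag{12}$$

### A.4 Each Pass Contracts the Excess Error

Let $\mathcal G$ be the event that $|Y|\le\beta$ on $V$, every audit satisfies (3), and every fit on a leaf with $\Lambda\ge\Lambda_Q$ satisfies (11). There are $O(DN^2)$ calls, each with fresh randomness. Conditioning on $Y$ and on the earlier calls, a union bound shows that $\mathcal G$ fails with negligible probability.

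**LEMMA 4.** *On $\mathcal G$, the algorithm never aborts. If $E_{\rm old}$ and $E_{\rm new}$ are the total squared errors before and after a pass, then*
$$E_{\rm new}\le(1+\varepsilon)^3\sum_{Q\in\mathcal P}e_Q+21\delta N^2+\varepsilon E_{\rm old}.$$

*Proof.* By (3), a replacement never increases the error on the square where it is made. So the total error never increases. The active squares at a level are disjoint, which gives
$$\sum\Lambda w\le\frac1\lambda\sum a\le\frac{E_{\rm old}}\lambda\le B .$$
Thus there is no abort. Also, once a square has been processed, its error cannot increase during the rest of the pass.

The dropped squares of $\mathcal T$ and the fitted leaves of $\mathcal P$ together partition $Q_0$. We bound the final error on each such square $Q$.

- If $Q$ is dropped, then $a<\lambda w_Q\Lambda_0$. By (3), its error is at most $2\lambda w_Q\Lambda_0+\delta|Q|$.
- If $Q$ is a fitted leaf with $\Lambda<\Lambda_Q$, then $a<\lambda w_Q\Lambda_Q$. Its error is at most $2\lambda w_Q\Lambda_Q+\delta|Q|$.
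- If $Q$ is a fitted leaf with $\Lambda\ge\Lambda_Q$, the new fit has error $E'\le(1+\varepsilon)e_Q+\delta|Q|$. If the fit is rejected, then $a<(a')^+\le(1+\varepsilon)E'+\delta|Q|$, and the retained error is at most $(1+\varepsilon)a+\delta|Q|$. In either case, the error is at most $(1+\varepsilon)^3e_Q+5\delta|Q|$.

Summing these bounds and using $|Q_0|=4N^2$,
$$E_{\rm new}\le(1+\varepsilon)^3\sum_{Q\in\mathcal P}e_Q+20\delta N^2+2\lambda W .$$
Finally, $\lambda\le(2E_{\rm old}+4\delta N^2)/B$ and $B\ge4W/\varepsilon$. Hence $2\lambda W\le\varepsilon E_{\rm old}+\delta N^2$. ∎

On $\mathcal G$, the initial error is at most $\beta^2N^2$. After $D$ passes, Lemma 4 bounds the error by
$$\frac{(1+\varepsilon)^3\sum_{Q\in\mathcal P}e_Q+21\delta N^2}{1-\varepsilon}+2^{-D}\beta^2N^2 .$$
Outside $\mathcal G$, clipping bounds the error by $\sum_{x\in V}(|Y_x|+\beta)^2$. By Cauchy–Schwarz, this event makes a negligible contribution to the expectation. Taking expectations and applying (12) proves Theorem 1. ∎

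## B. PROOF OF THEOREM 2

**(a)** Divide $V$ into $m^2$ equal square cells, and each cell into $q^2$ blocks of side $a=N/(mq)$. In each cell, independently choose one uniformly random block as its *island*. The islands have mean $1$ and the background has mean $0$. Both carry white noise of variance $\sigma^2$. The clairvoyant team predicts the means and has error at most $\sigma^2=\delta$. The cell borders, the island borders and one connecting path per island show that $L=O(mN)$.

Help the algorithm by revealing the label of every block it enters. The measurements then give no further information about the islands. A walk of $t$ steps enters at most $4(1+t/a)$ blocks. If $kt<mNq/64$, the team therefore enters at most $P=m^2q^2/8$ blocks.

At most $2P/q^2=m^2/4$ cells have more than half of their blocks entered. While fewer than half of a cell's blocks have been entered, a new block there is its island with conditional probability at most $2/q^2$. The expected number of islands found at such times is thus at most $m^2/4$.

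So in expectation at least $m^2/2$ cells end with an undiscovered island and $r\ge q^2/2\ge2$ unentered blocks. The island is uniform among those blocks, which forces a conditional squared error of at least $a^2(1-1/r)\ge a^2/2$ in the cell. Averaged over the family,
$$\mathrm{MSE}\ge\frac{m^2a^2}{4N^2}=\frac1{4q^2}=4\delta .$$

**(b)** Tile $V$ with blocks of side $a=N^{2/3}$. One block carries centered white noise of variance $1$, and the rest of $V$ carries centered white noise of variance $\sigma^2$. Then $L=O(N)$. Scanning the special block gives $\mathrm{MSE}^*(1,a^2)\le\sigma^2=\delta$. Theorem 1(a), with rescaled parameters, gives error at most $3\delta$ in $\widetilde O(a^2+N/\sqrt\delta)=\widetilde O(N^{4/3})$ steps.

Now choose the special block uniformly at random. A non-adaptive plan with at most $N^2/2$ sites misses at least $a^2/2$ of its sites in expectation. Each missed site contributes expected squared error at least $1$, even if the labels are revealed. So the average error is at least $a^2/(2N^2)=4\delta$.

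**(c)** A corner block of side $N/8$ carries centered white noise of variance $1$. The rest of $V$ carries a centered component with covariance $\frac12+\sigma^2\mathbf 1_{\{0\}}$. One background measurement predicts every other background site with error at most $2\sigma^2$. Hence
$$\mathrm{MSE}^*(1,0)\le1/64+2\sigma^2<0.04 .$$
Since $L=O(N)$, Theorem 1(a) with small constant $\varepsilon$ and $\delta$ gives error at most $1/10$ in $\widetilde O(N)$ steps.

A new site in the block adds entropy $\frac12\log(2\pi e)>0$. A background site adds strictly less, and a repeated site adds nothing. For $T<N^2/64$, a walk can visit $T+1$ distinct sites of the block. So every entropy-maximizing plan stays inside the block. It learns nothing about the background, and its error is at least $(63/64)(0.51)>1/2$. ∎
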